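\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bq}{\mathbf{q}}

\title{How Privately Can Data Be Sold to a Competitor?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradwohl and Tennenholtz showed that a Hotelling firm can sell consumer data to an uninformed competitor, who prices first, so that both firms gain and no consumer loses. Their sale discloses exact locations. We ask how little it could disclose. Let $\alpha$ be the buyer's market share without the sale. For every continuous, positive consumer density with $\alpha\le 1/2$, an $\eps$-locally differentially private sale can be Pareto-improving, with no consumer harmed under any realization of the noise, if and only if $\eps>\ln(1/\alpha)$. One randomized bit suffices above this threshold, and the restriction $\alpha\le1/2$ is best possible. When the buyer's revenue is single-peaked we find the most profitable such sale for every $\eps$, and show that it falls short of the exact-data optimum by $\Theta(e^{-\eps/2})$. Finally, privacy does not prevent harmful sales. Under a smoothness and nondegeneracy condition, as $\eps\to0$ the firms can gain $\Theta(\eps)$ at the consumers' expense, but only $\Theta(\eps^2)$ if consumers must be unharmed in expectation.
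\end{abstract}

\section{Introduction}

A consumer may object to the sale of her data for two reasons. She may fear that it will be used to raise her price, and she may not want another firm to know it. Gradwohl and Tennenholtz~\cite{GT23} give an answer to the first objection. In their Hotelling duopoly a data-holder knows where every consumer is located and a data-buyer does not. They show that, whatever the distribution of consumers, there is a segment whose data can be sold so that both firms earn more and no consumer is worse off. This sale does not answer the second objection, since the buyer learns the exact location of everyone in the segment.

The usual remedy is to add noise before releasing the data, and the usual measure of its strength is local differential privacy: a consumer's location may change the probability of any report about her by a factor of at most $e^\eps$. Can a Pareto-improving sale be made private in this sense? How small can $\eps$ be? And what will the firms trade if a regulator insists on a smaller one?

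In this paper we allow the data-holder to sell an arbitrary randomized label for each consumer. The buyer announces a price for each label, and the holder responds with personalized prices. We call a sale Pareto-improving only if it keeps the guarantee of~\cite{GT23} for every realization of the noise, so that no consumer ends up worse off than without the sale.

Our main result is a lower bound on the privacy loss of such a sale, with a matching construction. Let $\alpha$ be the buyer's market share when no data is sold, and suppose that $\alpha\le1/2$, as is the case for every symmetric distribution of consumers. Then an $\eps$-private Pareto-improving sale exists if and only if
\[
\eps>\ln(1/\alpha).
\]
The threshold depends on the market only through $\alpha$, and it requires nothing of the consumer density beyond the continuity and positivity assumed in~\cite{GT23}. It is $\ln 4\approx1.39$ for uniformly distributed consumers, and about $3$ for an entrant with five percent of the market. The smaller the entrant, the more its purchase must reveal. For $\alpha>1/2$ the condition remains sufficient, while $\eps>\frac12\ln(1/\alpha)$ is necessary, and we show by example that the exact formula can fail.

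Two effects of a discount explain the threshold. Suppose the buyer lowers its price for some label by a small amount $d$. The \emph{switching effect} is that marginal consumers move to the buyer, who is their closer firm. By the buyer's first-order condition, this is worth about $\alpha d$ to the two firms when the label is uninformative. The \emph{matching effect} is that everyone else with the label pays $d$ less, including the holder's customers, because the holder has to match. This costs about $d$. A private label can over-represent marginal consumers by a factor of at most $e^\eps$, so a small discount pays only if $e^\eps\alpha>1$. The proof shows that, when $\alpha\le1/2$, no large discount or combination of discounts does better.

We then examine both sides of the threshold. If the buyer's revenue is single-peaked in its price, we determine the most profitable Pareto-improving sale for every $\eps$. It is randomized response over finitely many intervals of consumers and one residual group, and its gain approaches that of~\cite{GT23} at the rate $e^{-\eps/2}$. For small $\eps$, assuming that the buyer's revenue has a smooth, unique and nondegenerate maximum, the firms can still gain $\Theta(\eps)$ from a sale that hurts every consumer in expectation. If consumers need only be protected in expectation over the noise, the threshold disappears, but the attainable gain is just $\Theta(\eps^2)$. In such markets a strict privacy requirement eliminates all Pareto-improving sales while leaving harmful ones profitable.

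\smallskip
\noindent\textbf{Related literature}~~~
The closest paper is~\cite{GT23}, from which we take the market, the timing and the Pareto criterion. The same authors study mutual data sharing in~\cite{GT22}. Choe, Cong and Wang~\cite{CCW} show that a data-rich firm can soften competition by giving its rival data on a suitable segment, and our harmful sale in Section~\ref{sec:small} is a noisy version of this idea, which is called the indirect effect in~\cite{GT23}. Privacy enters the model of Montes, Sand-Zantman and Valletti~\cite{MSV} as a costly option to hide. None of these papers limits what the data that is sold may reveal.

For a monopolist, Bergemann, Brooks and Morris~\cite{BBM} characterize the welfare outcomes of market segmentation. The equal-revenue distributions that are extremal in their analysis are also extremal in our Lemma~\ref{lem:effects}. Fallah, Jordan, Makhdoumi and Malekian~\cite{FJMM} revisit that problem when segments are randomly masked, and find that privacy can reduce the maximal consumer surplus. Differential privacy as a constraint on information design is studied in~\cite{SY,PWXZ}. Our threshold comes from a feature that these papers do not have: the seller of the data competes with its buyer, and must be compensated for the prices it is forced to match.

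Randomized response is due to Warner~\cite{Warner}, and optimal locally private mechanisms are studied by Kairouz, Oh and Viswanath~\cite{KOV}. The form of the mechanism in Section~\ref{sec:optimal} is that of Ghazi et al.~\cite{Ghazi}, who prove that ``randomized response on bins'' is optimal for regression losses that are continuous and increase as the report moves away from the truth. Their theorem does not apply here. Joint profit from a consumer can be discontinuous and two-peaked in the price, and the price is chosen by a firm that does not maximize joint profit.

\section{The Model}\label{sec:model}

The market is that of~\cite{GT23}. Firm $A$, the data-buyer, is at $0$, and firm $B$, the data-holder, is at $1$. Both produce at no cost. Consumers have total mass one, and their locations $\theta\in[0,1]$ have a continuous, strictly positive density. A consumer who buys one unit obtains $v$, minus the price, minus $t$ times her distance from the seller, where $v>2t>0$. Only $B$ observes locations.

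It is convenient to describe a consumer by her \emph{type} $x=t(1-2\theta)\in[-t,t]$, the premium she is willing to pay for $A$'s good over $B$'s. We write $G$ for the distribution of types, viewed as a measure, $g$ for its density, and $g_{\min}>0$ for the minimum of $g$.

A \emph{mechanism} $(K,r)$ consists of a Markov kernel $K(\cdot\mid x)$ from types to a standard Borel space of \emph{labels}, and a payment $r$ from $A$ to $B$. The mechanisms of~\cite{GT23} are those in which the label is $x$ on some set of types and is blank elsewhere. Play proceeds as follows:
\begin{enumerate}
\item The firms adopt a mechanism $(K,r)$.
\item Firm $A$ announces a nonnegative price for each label.
\item A consumer of type $x$ arrives, and her label is drawn from $K(\cdot\mid x)$. Firm $B$ sees her type and her price at $A$, and makes a personalized offer.
\item The consumer decides where to buy.
\end{enumerate}
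As in~\cite{GT23,TV}, then, a price aimed at a group is set before a price aimed at an individual. We consider subgame perfect equilibria, and statements about a mechanism refer to the mechanism together with one of its equilibria.

We use the standard notion of local differential privacy~\cite{DMNS,KLNRS}. Throughout, $\eps>0$ and $\lambda=e^\eps$.

\begin{definition}
A kernel $K$ is \emph{$(\eps,\delta)$-private} if $K(S\mid x)\le\lambda K(S\mid x')+\delta$ for all types $x,x'$ and all measurable sets $S$. It is \emph{$\eps$-private} if this holds with $\delta=0$.
\end{definition}

For example, given a partition $I_0,\dots,I_k$ of the types, \emph{randomized response} reports the index of the consumer's cell with probability $\lambda/(\lambda+k)$, and each other index with probability $1/(\lambda+k)$. It is $\eps$-private.

All comparisons are with a fixed equilibrium of the game without data sharing.

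\begin{definition}\label{def:pareto}
A mechanism is \emph{individually rational (IR)} if neither firm's expected profit, including the payment, falls. It is \emph{harmless} if, with probability one, the consumer's realized utility does not fall. It is \emph{Pareto-improving} if it is IR and harmless, and it strictly raises a firm's profit or total consumer welfare.
\end{definition}

For deterministic mechanisms this is the criterion of~\cite{GT23}, up to null sets. For randomized ones there is also a weaker extension, which protects each consumer only in expectation over her label. We treat it in Section~\ref{sec:small}.

\section{No Data-Sharing and Exact Data-Sharing}\label{sec:bench}

Suppose $A$ quotes $q\in[0,t]$ to type $x$. Firm $B$ then offers $(q-x)^+$. The consumer buys from $A$ if $x\ge q$ and from $B$ otherwise.\footnote{The tie $x=q$ has probability zero under every $\eps$-private mechanism. For exactly disclosed consumers we break it in favor of the closer firm, as in~\cite{GT23}. A quote above $t$ makes no sales, and leaves the consumer no better off than the quote $t$.} In both cases her utility is $v-t\theta-q$, and the firms' joint profit from her is
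\begin{equation}\label{eq:joint}
q\one\{x\ge q\}+(q-x)^+=q-x\one\{x<q\}.
\end{equation}
An equilibrium is therefore described by a price for each label that, almost surely, maximizes $A$'s revenue given the label.

Without data, $A$ maximizes $R(z)=zG([z,t])$. Fix any maximizer $p$, and let $\alpha=G([p,t])\in(0,1)$ be $A$'s market share at that price. Since $0<p<t$, we have $R'(p)=0$, that is,
\begin{equation}\label{eq:foc}
p\,g(p)=\alpha.
\end{equation}
All of $A$'s customers have $\theta<1/2$. Hence $\alpha\le1/2$ whenever at least half of the consumers are closer to $B$.

Under randomized response, $A$'s revenue from quoting $z$ to label $j$ is proportional to
\begin{equation}\label{eq:Rj}
R_j(z)=R(z)+(\lambda-1)\,z\,G(I_j\cap[z,t]).
\end{equation}
If $I_0\supseteq[p,t]$, then $R_0(z)\le\lambda R(z)\le\lambda R(p)=R_0(p)$, and so $p$ is an optimal price for label $0$.

A mechanism and an equilibrium induce a random quote $P$. Its conditional distribution $Q(\cdot\mid x)$ is a kernel from types to prices, which we call a \emph{price rule}. Because $P$ depends only on the label, $Q$ inherits the privacy of $K$. The mechanism is harmless if and only if $P\le p$ almost surely. In that case we may replace $P$ by $\min\{P,p\}$, so a harmless price rule will mean one with values in $[0,p]$.

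The \emph{gain} $\Gamma$ of a price rule is the expected value of~\eqref{eq:joint} minus its value without data sharing. For a harmless rule, $\Gamma=\E[u(P,x)]$, where
\begin{equation}\label{eq:u}
u(q,x)=x\one\{q\le x<p\}-(p-q),\qquad 0\le q\le p.
\end{equation}
Some payment makes a mechanism IR if and only if $\Gamma\ge0$. Thus a harmless mechanism with $\Gamma>0$ is Pareto-improving for a suitable $r$. Conversely, a Pareto-improving mechanism has $\Gamma\ge0$ and $\Pr[P<p]>0$.

By~\eqref{eq:u},
\begin{equation}\label{eq:pointwise}
u(q,x)\le(2x-p)\one\{p/2\le x<p\},
\end{equation}
so no harmless mechanism gains more than
\[
V^*=\int_{p/2}^{p}(2x-p)\dd G>0 .
\]
The mechanism of~\cite[Proposition 3]{GT23} discloses the types between $p/2$ and $p$ and attains $V^*$. It is not $\eps$-private for any finite $\eps$.

\begin{example}
For uniformly distributed consumers, $R(z)=z(t-z)/(2t)$. Thus $p=t/2$, $\alpha=1/4$ and $V^*=t/32$.
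\end{example}

\section{The Switching Effect and the Matching Effect}\label{sec:effects}

The first term of~\eqref{eq:u} is the switching effect and the second is the matching effect. In this section we compare them for discounts of every size. Let $u^+$ and $u^-$ be the positive and negative parts of $u$, and put
\[
U^\pm(q)=\int u^\pm(q,x)\dd G(x),\qquad U(q)=U^+(q)-U^-(q).
\]
Thus $U^+(q)$ is what the firms gain on the consumers for whom the quote $q$ is better for them than $p$, and $U^-(q)$ is what they lose on the others.

\begin{lemma}\label{lem:effects}
For every $q\in[0,p)$:
\begin{enumerate}
\item $U^+(q)\le\alpha(p-q)$.
\item $U^+(q)<\sqrt\alpha\;U^-(q)$.
\item If $\alpha\le1/2$, then $U^+(q)<\alpha\,U^-(q)$ and $U^-(q)\ge(p-q)/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the unit of money so that $p=1$, and let $d=1-q$. Then $U^+(q)=\int_q^1(x-d)^+\dd G$. The integrand is at most $q$, so
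\[
U^+(q)\le qG([q,1))=R(q)-q\alpha\le\alpha-q\alpha .
\]
This proves part 1.

For $z\in(0,1)$, optimality of $p$ gives $G([z,t])\le\min\{\alpha/z,1\}$. Hence $G([z,1))\le H([z,1))$, where $H$ is the measure with density $\alpha/x^2$ on $[\alpha,1)$. The integral over $[0,1)$ of a nonnegative, nondecreasing function is therefore at most as large under $G$ as under $H$. In particular,
\begin{equation}\label{eq:log}
\int_q^1x\dd G\le\alpha\ln(1/m),\qquad\text{where } m=\max\{q,\alpha\}.
\end{equation}
We will also use the identity
\begin{equation}\label{eq:identity}
\kappa U^+(q)-U^-(q)=\int_q^1x\dd G-d+(\kappa-1)U^+(q),
\end{equation}
which holds for every $\kappa$.

For part 2, take $\kappa=1/\sqrt\alpha$. Since $U^+(q)\le\int_q^1x\dd G$, the right side of~\eqref{eq:identity} is at most $\sqrt\alpha\ln(1/m)-d$. This is negative, because $\ln(1/m)<(1-m)/\sqrt m\le d/\sqrt\alpha$.

For part 3, take $\kappa=1/\alpha$. Suppose first that $q\ge1/2$. Then
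\[
U^+(q)\le\alpha\int_q^1\frac{x-d}{x^2}\dd x=\alpha\Big(\ln\frac1q-\frac{d^2}{q}\Big),
\]
so~\eqref{eq:identity} is at most $\ln(1/q)-d-(1-\alpha)d^2/q$. This is negative, because $1-\alpha\ge1/2$ and
\[
\ln\frac1q-d=\sum_{n\ge2}\frac{d^n}{n}<\frac12\sum_{n\ge2}d^n=\frac{d^2}{2q}.
\]
Suppose next that $q<1/2$, so that $d>1/2$. Then
\[
U^+(q)\le\alpha\int_{1/2}^1\frac{x-1/2}{x^2}\dd x=\alpha c,\qquad\text{where } c=\ln2-\tfrac12 .
\]
Hence~\eqref{eq:identity} is less than $\alpha\ln(1/\alpha)+(1-\alpha)c-1/2$. This concave function of $\alpha$ is maximized at $\alpha=e^{-1-c}$, where its value is
\[
\ln2+\frac1{2\sqrt e}-1<0.6932+0.3033-1<0 .
\]

Finally, $U^-(q)\ge-U(q)=d-\int_q^1x\dd G$. By~\eqref{eq:log}, the integral is at most $\frac12\ln(1/q)\le d\ln2$ when $q\ge1/2$, and at most $1/e<2d/e$ when $q<1/2$. Both bounds are below $3d/4$.
\end{proof}

\section{Pareto-Improving Private Data-Sharing}\label{sec:threshold}

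We first establish the threshold. We then show that its restriction on market shares is needed, and that approximate privacy does little to avoid it.

\subsection{The Threshold}

\begin{proposition}\label{prop:threshold}
Fix any consumer distribution as in Section~\ref{sec:model}, and any no-sharing equilibrium, in which $A$ has market share $\alpha$.
\begin{enumerate}
\item If $\alpha\le1/2$ and $\eps\le\ln(1/\alpha)$, then no $\eps$-private mechanism is Pareto-improving. For arbitrary $\alpha$, the same holds when $\eps\le\frac12\ln(1/\alpha)$.
\item If $\eps>\ln(1/\alpha)$, then some $\eps$-private mechanism with two labels is Pareto-improving. It strictly raises both firms' profits and the expected utility of every consumer.
\end{enumerate}
\end{proposition}

The idea of part 1 is to charge each profitable discount to the consumers who, by privacy, must receive the same discount at a loss to the firms.

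\begin{proof}
\emph{Part 1.} Under either hypothesis, Lemma~\ref{lem:effects} gives $\lambda U^+(q)<U^-(q)$ for all $q<p$. Let $Q$ be a harmless $\eps$-private price rule with $\Pr[P<p]>0$. It suffices to show that $\Gamma<0$. For types $x,x'$ define
\[
\varphi_{x,x'}(q)=\frac{u^+(q,x)\,u^-(q,x')}{U^-(q)}\quad\text{for }q<p,\qquad\varphi_{x,x'}(p)=0 .
\]
Integrating over $x'$ gives $u^+(q,x)$. By Tonelli's theorem and privacy,
\begin{align}
\E[u^+(P,x)]&=\iiint\varphi_{x,x'}(q)\,Q(\mathrm dq\mid x)\dd G(x)\dd G(x')\notag\\
&\le\lambda\iiint\varphi_{x,x'}(q)\,Q(\mathrm dq\mid x')\dd G(x)\dd G(x')\label{eq:swap}\\
&=\E\Big[\frac{\lambda U^+(P)}{U^-(P)}\,u^-(P,x)\,\one\{P<p\}\Big].\notag
\end{align}
Since some type receives a quote below $p$ with positive probability, privacy implies that every type does. For types $x\ge p$ such a quote has $u^-(P,x)>0$. The last expectation is therefore strictly less than $\E[u^-(P,x)]$, and so $\Gamma<0$.

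\emph{Part 2.} We use randomized response with $I_1=[q,p)$ and $I_0$ its complement, for a suitable $q$ close to $p$. Since $R$ need not be monotone to the left of $p$, the choice of $q$ requires some care. We claim that there are $z_0\in(0,p)$ and a sequence of prices $q\in(z_0,p)$ tending to $p$ such that
\begin{equation}\label{eq:record}
R(z)\le R(q)\quad\text{for all }z\in[z_0,q].
\end{equation}
If maximizers of $R$ accumulate at $p$ from the left, use them. Otherwise choose $z_0$ so that $R<R(p)$ on $[z_0,p)$, and for large $n$ take a maximizer of $R$ on $[z_0,p-1/n]$. The revenues at these prices tend to $R(p)$, so the prices tend to $p$.

Let $d=p-q$ tend to $0$ along this sequence. Then $G(I_1)=g(p)d+o(d)$, and $R(p)-R(q)=o(d)$ because $R'(p)=0$. We check that $q$ is eventually the unique maximizer of the function $R_1$ in~\eqref{eq:Rj}.
\begin{itemize}
\item For $z<z_0$, we have $R_1(q)-R_1(z)\ge(\lambda-1)(q-z_0)G(I_1)-(R(p)-R(q))>0$.
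\item For $z\in[z_0,q)$, we have $R_1(z)<R_1(q)$ by~\eqref{eq:record}.
\item On $(q,p)$, we have $R_1'(z)=R'(z)+(\lambda-1)\big(G([z,p))-zg(z)\big)$. By~\eqref{eq:foc} this tends uniformly to $-(\lambda-1)\alpha$, so $R_1$ is strictly decreasing on $[q,p]$.
\item For $z\ge p$, we have $R_1(z)=R(z)\le R(p)=R_1(p)$.
\end{itemize}
So there is an equilibrium in which $A$ quotes $q$ to label $1$ and $p$ to label $0$. It is harmless, and every consumer receives the discount with positive probability. By~\eqref{eq:u} and~\eqref{eq:foc},
\begin{equation}\label{eq:binary}
(\lambda+1)\Gamma=\lambda\int_q^px\dd G-d\big(1+(\lambda-1)G(I_1)\big)=(\lambda\alpha-1)d+o(d).
\end{equation}
Since $\lambda\alpha>1$, the gain is positive for small $d$, and $r$ can be chosen to split it equally.
\end{proof}

\begin{remark}
Part 1 never uses the optimality of $A$'s prices after the sale. It therefore holds even if the firms can write those prices into their contract. It also holds if a consent stage is added, as in~\cite{GT23}, provided that everything $A$ observes about a consumer, including whether she consented, is covered by the privacy requirement.
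\end{remark}

\begin{remark}
The equilibrium constructed in part 2 exists for every $\eps>0$, and before payments it benefits $A$ and all consumers. A data broker with no stake in the product market would be willing to sell it. The threshold arises because the seller is a competitor.
\end{remark}

\subsection{Buyers with Most of the Market}

Neither occurrence of $1/2$ in Proposition~\ref{prop:threshold} can be replaced by a larger constant.

\begin{proposition}\label{prop:large}
For every $\alpha\in(1/2,1)$ there are a consumer distribution and a no-sharing equilibrium with market share $\alpha$ that admit an $\eps$-private Pareto-improving mechanism with $\eps<\ln(1/\alpha)$. For each $c>1/2$ and all $\alpha$ close enough to $1$, one can take $\eps=c\ln(1/\alpha)$.
\end{proposition}

\begin{proof}
Let $t=2$, fix $q\in(\alpha,1)$, and put $d=1-q$. Set $g(x)=\alpha$ on $[1,2]$ and $g(x)=\alpha/x^2$ on $[q,1]$. Place the remaining mass $1-\alpha/q$ on $[-2,q]$, keeping $g$ continuous, positive, and at most $\alpha/x^2$ on $(0,q]$. Then $R=\alpha$ on $[q,1]$ and $R\le\alpha$ elsewhere, so $p=1$ is a no-sharing price with market share $\alpha$.

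Use randomized response with $I_1=[q,1)$. On $[q,1]$ the function $R_1(z)=\alpha+(\lambda-1)\alpha(1-z)$ is decreasing, and outside this interval $R_1(z)<R_1(q)$. So $A$ quotes $q$ to label $1$ and $p$ to label $0$. By the first equality in~\eqref{eq:binary},
\[
(\lambda+1)\Gamma=\lambda\alpha\ln(1/q)-d-(\lambda-1)\alpha d^2/q .
\]
At $\lambda=1/\alpha$ this equals $(\alpha-\frac12)d^2+O(d^3)$. It is positive for small $d$, and stays positive when $\lambda$ is lowered slightly. At $\lambda=\alpha^{-c}$, its limit as $q\downarrow\alpha$ is $(c-\frac12)(1-\alpha)^2+O((1-\alpha)^3)$, which is positive for $\alpha$ close to $1$.
\end{proof}

\subsection{Approximate Privacy}

When $\delta>0$, the firms can disclose a random $\delta$-fraction of the relevant records outright. Below the threshold, this is within a factor of four of the best they can do.

\begin{proposition}\label{prop:approx}
Let $\alpha\le1/2$, $\eps\le\ln(1/\alpha)$ and $\delta\in[0,1]$. Every harmless $(\eps,\delta)$-private mechanism has gain at most $4\delta V^*$, and some such mechanism has gain $\delta V^*$.
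\end{proposition}

\begin{proof}
Applying the privacy inequality to the upper level sets of a bounded function $\varphi\ge0$ gives
\[
\int\varphi(q)\,Q(\mathrm dq\mid x)\le\lambda\int\varphi(q)\,Q(\mathrm dq\mid x')+\delta\sup\varphi .
\]
We have $u^-(q,x')\le p-q\le4U^-(q)$ by Lemma~\ref{lem:effects}. Together with~\eqref{eq:pointwise}, this yields $\sup\varphi_{x,x'}\le4(2x-p)\one\{p/2\le x<p\}$. So~\eqref{eq:swap} holds with an additional term $4\delta V^*$, and $\Gamma\le4\delta V^*$.

For the second claim, disclose each type in $[p/2,p)$ with probability $\delta$, and send a blank label in all other cases. Firm $A$ quotes $x$ to a disclosed type $x$. Its revenue from the blank label is at most $R(z)$, with equality at $z=p$, so $p$ remains optimal for that label. The gain is $\delta V^*$.
\end{proof}

\section{Optimal Pareto-Improving Data-Sharing}\label{sec:optimal}

We now determine how much of the gain $V^*$ survives at each level of privacy. In this section we assume that $R$ is nondecreasing on $[0,p]$. This holds when $R$ is single-peaked, and in particular when the consumer density is log-concave.

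A \emph{ladder} $\bq$ is a list of prices $p=q_0>q_1>\dots>q_k\ge p/2$, where $k\ge0$. It defines cells $I_j=[q_j,q_{j-1})$ for $j=1,\dots,k$, and a cell $I_0$ containing all remaining types. If the firms use randomized response on these cells and $A$ quotes $q_j$ to label $j$, the gain is
\[
\Phi(\bq)=\frac1{\lambda+k}\sum_{j=1}^k\Big(U(q_j)+(\lambda-1)\int_{I_j}(x-p+q_j)\dd G\Big).
\]

\begin{proposition}\label{prop:optimal}
Suppose $R$ is nondecreasing on $[0,p]$. Then $\Phi$ attains a maximum $V(\eps)$ over all ladders, and no harmless $\eps$-private price rule has gain above $V(\eps)$. Under randomized response on a maximizing ladder, quoting $q_j$ to label $j$ is an equilibrium. Hence $V(\eps)$ is the largest gain of a harmless $\eps$-private mechanism.
\end{proposition}

The proof first ignores $A$'s incentives, and bounds an arbitrary price rule by an average of ladders. These are obtained by systematic sampling, a standard rounding device. It then shows that $A$ has no reason to deviate from the best ladder.

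\begin{proof}
\emph{Step 1: the maximum exists.} The ladder with $k=0$ has value $0$, so assume that the supremum is positive. By Lemma~\ref{lem:effects}, $U\le0$. By~\eqref{eq:pointwise}, then, $\Phi\le(\lambda-1)V^*/(\lambda+k)$, and only finitely many $k$ matter. For each $k$, the formula for $\Phi$ is continuous on the compact set of weakly decreasing lists, so a maximum over all such lists exists. A maximizer has no empty cell, since deleting one would weakly raise the positive numerator and lower the denominator. It is therefore a ladder. Write $V=V(\eps)\ge0$.

\emph{Step 2: arbitrary lists.} For a finite list $T$ of prices in $[0,p]$, possibly with repetitions, define
\[
N(T)=\sum_{q\in T}U(q)+(\lambda-1)\int\max_{q\in T}u^+(q,x)\dd G(x),
\]
where an empty maximum is $0$. We claim that
\begin{equation}\label{eq:lists}
N(T)\le V\cdot(\lambda+|T|).
\end{equation}
By~\eqref{eq:joint}, $U(q)$ equals $R(q)+\int(q-x)^+\dd G$ minus a constant, so it is nondecreasing. If $q<p/2$, then $u^+(q,x)>0$ only when $p-q<x<p$, and for such $x$ we have $u(p/2,x)>u(q,x)$. Raising every entry below $p/2$ to $p/2$ therefore does not lower $N$. Neither does deleting repetitions and entries equal to $p$. The entries that remain are the prices $q_1,\dots,q_k$ of a ladder with $k\le|T|$, for which $N=(\lambda+k)\Phi(\bq)$. This proves~\eqref{eq:lists}.

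\emph{Step 3: representing a price rule.} Let $Q$ be harmless and $\eps$-private. For $0\le q'\le q$ we have $u(q',x)\ge u(q,x)-(q-q')$. Rounding prices down to a fine grid thus loses arbitrarily little gain, and it preserves privacy. So we may assume that $Q$ uses finitely many prices.

Let $c_q=\inf_xQ(\{q\}\mid x)$. By privacy,
\[
Q(\{q\}\mid x)=c_q\big(1+(\lambda-1)h(q,x)\big)\quad\text{for some }h(q,x)\in[0,1].
\]
Put $\beta=1-\sum_qc_q$. If $\beta=0$, then $\Gamma=\sum_qc_qU(q)\le0\le V$. Otherwise let $y_q=(\lambda-1)c_q/\beta$ and $Y=\sum_qy_q$. Then $\sum_qy_qh(q,x)=1$ for every $x$, so $Y\ge1$. Also $c_q=y_q/(\lambda-1+Y)$.

Divide $[0,Y)$ into half-open intervals of lengths $y_q$, in decreasing order of price, and let $\rho(\omega)$ be the price at position $\omega$. Writing $h_x(\omega)=h(\rho(\omega),x)$, we have $0\le h_x\le1$, $\int_0^Yh_x=1$, and
\begin{equation}\label{eq:rep}
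(\lambda-1+Y)\,\Gamma=\int_0^YU(\rho(\omega))\dd\omega+(\lambda-1)\int J(x)\dd G(x),
\end{equation}
where $J(x)=\int_0^Yh_x(\omega)\,u(\rho(\omega),x)\dd\omega$.

\emph{Step 4: the upper bound.} For $\xi\in[0,1)$, let $T_\xi$ be the list of prices $\rho(\xi+n)$ over all integers $n\ge1$ with $\xi+n<Y$.

If $x\ge p$, then $u(\rho(\omega),x)=-(p-\rho(\omega))$ is nonincreasing in $\omega$, and so
\[
J(x)\le-\int_0^1(p-\rho(\omega))\dd\omega .
\]
If $x<p$, let $\psi(\omega)=u^+(\rho(\omega),x)$, extended by $0$ for $\omega\ge Y$. This function vanishes while $\rho(\omega)>x$ and is nonincreasing afterwards. So there is $\omega_x\ge1$ such that $\psi=0$ on $[1,\omega_x)$ and $\psi$ is nonincreasing on $[\omega_x,\infty)$. Since $0\le h_x\le1$ and $\int_1^Yh_x\le1$,
\[
J(x)\le\int_0^1\psi+\int_{\omega_x}^{\omega_x+1}\psi\le\int_0^1u^+(\rho(\omega),x)\dd\omega+\int_0^1\max_{q\in T_\xi}u^+(q,x)\dd\xi .
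\]
The second inequality holds because, for each $\xi$, the interval $[\omega_x,\omega_x+1)$ contains exactly one point $\xi+n$ with $n\ge1$.

Now integrate these bounds over $x$. The positions $\omega\in[0,1)$ contribute
\[
\int_0^1\big(U^+(\rho(\omega))-\alpha(p-\rho(\omega))\big)\dd\omega,
\]
which is at most $0$ by part 1 of Lemma~\ref{lem:effects}. Since $U\le0$, these positions can also be dropped from the first term of~\eqref{eq:rep}. Using~\eqref{eq:lists} and $\int_0^1|T_\xi|\dd\xi=Y-1$, we obtain
\[
(\lambda-1+Y)\,\Gamma\le\int_0^1N(T_\xi)\dd\xi\le V\cdot(\lambda-1+Y).
\]
Thus $\Gamma\le V$.

\emph{Step 5: equilibrium.} Take a maximizing ladder. The price $p$ is optimal for label $0$, because $I_0\supseteq[p,t]$. Fix $j\ge1$. By~\eqref{eq:Rj} and our assumption, $R_j$ is nondecreasing on $[0,q_j]$. For $z\ge p$ we have $R_j(z)=R(z)\le R_j(p)$. It remains to rule out $z\in(q_j,p]$ with $R_j(z)>R_j(q_j)$. Quoting such a $z$ to label $j$ would raise $A$'s profit. It would also raise $B$'s, because $(z-x)^+\ge(q_j-x)^+$. The resulting price rule would be harmless and $\eps$-private with gain above $V$, contradicting Step 4.
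\end{proof}

\begin{example}
Let consumers be uniformly distributed, with $t=1$. By Proposition~\ref{prop:threshold}, $V(\eps)=0$ for $\lambda\le4$. Suppose $4<\lambda\le7$. Here $U(p-d)=-(3d+d^2)/4$. If a ladder has $k\ge2$ and $q_1=p-d$, then deleting $q_1$ changes the numerator of $\Phi$ by
\[
-U(q_1)-(\lambda-1)G(I_1)(q_1-q_2)\ge\frac{3d}4-6\cdot\frac d2\cdot\frac14=0,
\]
and lowers the denominator. So a single bit is optimal. For $k=1$ we have $\Phi=\big((\lambda-4)d-(3\lambda-2)d^2\big)/(4(\lambda+1))$, which is maximized at $d=(\lambda-4)/(2(3\lambda-2))$. Hence
\[
\frac{V(\eps)}{V^*}=\frac{2(\lambda-4)^2}{(3\lambda-2)(\lambda+1)} .
\]
At $\eps=\ln7\approx1.95$, the best Pareto-improving mechanism recovers $9/76$ of the gain obtained in~\cite{GT23}, or less than twelve percent.
\end{example}

Proposition~\ref{prop:optimal} also shows how much privacy must be given up to approach $V^*$.

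\begin{corollary}\label{cor:rate}
If $R$ is nondecreasing on $[0,p]$, then $V^*-V(\eps)=\Theta(e^{-\eps/2})$ as $\eps\to\infty$, with constants that depend on the market.
\end{corollary}

\begin{proof}
Let $D(\bq)=\sum_{j\ge1}\int_{I_j}(x-q_j)\dd G+\int_{p/2}^{q_k}(2x-p)\dd G$. Then
\[
V^*-\Phi(\bq)=\frac{(k+1)V^*-\sum_{j\ge1}U(q_j)+(\lambda-1)D(\bq)}{\lambda+k},
\]
and $-p\le U\le0$. Dividing $[p/2,p)$ into $k=\lceil\sqrt\lambda\,\rceil$ equal cells gives $D\le p/(2k)$, which proves the upper bound.

For the lower bound, a ladder with $k>\lambda$ loses at least $V^*/2$, so let $k\le\lambda$. The ladder cuts $[p/2,p)$ into at most $k+1$ intervals, and on each the integrand in $D$ is at least the distance to the left endpoint. By the Cauchy--Schwarz inequality, $D\ge c/(k+1)$ with $c=g_{\min}p^2/8$. The numerator is then at least $2\sqrt{cV^*(\lambda-1)}$, and the denominator is at most $2\lambda$.
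\end{proof}

\section{Data-Sharing Under Strict Privacy}\label{sec:small}

A cap on $\eps$ below the threshold rules out Pareto improvements, but the firms may still trade. In this section we study what they can achieve as $\eps\to0$. We assume that $p$ is the unique maximizer of $R$, that $g$ is continuously differentiable near $p$, and that $R''(p)<0$. The uniform distribution satisfies these conditions. Let $L=\E[P-p]$ be the loss in total consumer welfare. Implicit constants depend only on the market.

\begin{proposition}\label{prop:small}
Under these assumptions, as $\eps\to0$:
\begin{enumerate}
\item Every equilibrium of every $\eps$-private mechanism has $L=O(\eps)$ and $\Gamma=(1-\alpha)L+O(\eps^2)$.
\item The supremum of the gain over $\eps$-private mechanisms is $\Theta(\eps)$. This order is attained by a two-label mechanism that is IR with $r=0$ and lowers every consumer's expected utility by $\Theta(\eps)$.
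\item The supremum of the gain over $\eps$-private mechanisms that do not lower total consumer welfare is $\Theta(\eps^2)$. The same holds for those that lower no consumer's expected utility.
\end{enumerate}
\end{proposition}

Both constructions use one noisy bit that indicates whether the consumer lies in a narrow window at the margin.

\begin{lemma}\label{lem:window}
There is $a>0$ such that the following holds for all small $\eps$. Let $I_1=[p-w_1,p+w_2)$, where $w_1,w_2\ge0$ and $0<w_1+w_2\le a\eps$, and let $I_0$ be its complement. Under randomized response, it is an equilibrium for $A$ to quote $p-w_1$ to label $1$ and $p+w_2$ to label $0$.
\end{lemma}

\begin{proof}
Let $w=w_1+w_2$ and $\sigma(z)=zG(I_1\cap[z,t])$. By~\eqref{eq:Rj},
\[
R_1=R+(\lambda-1)\sigma\qquad\text{and}\qquad R_0=\lambda R-(\lambda-1)\sigma .
\]
The function $\sigma$ is increasing to the left of the window and zero to its right. By our assumptions and~\eqref{eq:foc}, there is a constant $C$ such that, for small $w$:
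\begin{itemize}
\item $R(z)\le R(p-w_1)$ for $z\le p-w_1$, and $R(z)\le R(p+w_2)$ for $z\ge p+w_2$;
\item $|R'|\le Cw$ and $\sigma'\le-\alpha/2$ inside the window.
\end{itemize}
Take $\eps$ small enough that $\lambda\le2$, and take $a<\min\{\alpha,pg_{\min}\}/(4C)$. Since $\lambda-1\ge\eps$, the function $R_1$ decreases across the window and $R_0$ increases across it. It follows that $p-w_1$ maximizes $R_1$, and that $p+w_2$ maximizes $R_0$ on $[p-w_1,t]$. For $p/2\le z<p-w_1$,
\[
R_0(z)\le\lambda R(p)-\tfrac12\eps\,p\,g_{\min}w\le\lambda\big(R(p)-Cw^2\big)\le R_0(p+w_2).
\]
For $z<p/2$, we have $R_0(z)\le\lambda R(z)$, and $R(z)$ is below $R(p)$ by at least a positive constant. So these prices are also worse when $\eps$ is small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
\emph{Part 1.} Let $\nu$ be the marginal distribution of the label $s$. Privacy gives $\nu/\lambda\le K(\cdot\mid x)\le\lambda\nu$. So the joint distribution of $(x,s)$ has a density $\ell(x,s)\in[1/\lambda,\lambda]$ with respect to $G\otimes\nu$. Given $s$, firm $A$'s revenue is $R+\Delta_s$, where
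\[
\Delta_s(z)=z\int_z^t(\ell(x,s)-1)\dd G(x)
\]
is $O(\eps)$-Lipschitz on $[0,t]$. Our assumptions give $c>0$ with $R(p)-R(z)\ge c(z-p)^2$ on $[0,t]$. The optimal quote $P$ lies in $(0,t)$ and is at least as good as $p$, so
\[
c(P-p)^2\le R(p)-R(P)\le\Delta_s(P)-\Delta_s(p)\le O(\eps)\,|P-p| .
\]
Thus $|P-p|=O(\eps)$, and the increase in $A$'s revenue given $s$ is between $0$ and $O(\eps^2)$. The change in $B$'s revenue given $s$ is
\[
\int_p^P\Big(\int_{-t}^z\ell(x,s)\dd G(x)\Big)\dd z=(1-\alpha)(P-p)+O(\eps^2).
\]
Averaging over $s$ proves part 1, and with it the upper bounds in parts 2 and 3.

\emph{Part 2.} Apply Lemma~\ref{lem:window} with $w_1=0$ and $w_2=a\eps$. Every consumer is quoted $p+a\eps$ with probability at least $1/(\lambda+1)$, and $p$ otherwise. Firm $A$ does not lose, because it could ignore the label, and $B$ does not lose, because $P\ge p$. Since $L=\Theta(\eps)$, part 1 gives $\Gamma=\Theta(\eps)$.

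\emph{Part 3.} Apply Lemma~\ref{lem:window} with $w_1=\lambda w_2$, and let $w=w_1+w_2$. Outside the window the expected quote changes by $(\lambda w_2-w_1)/(\lambda+1)=0$. Inside it, the change is $(w_2-\lambda w_1)/(\lambda+1)=-(\lambda-1)w_2$. So no consumer's expected utility falls. By~\eqref{eq:joint}, and since $xg(x)=\alpha+O(w)$ on the window,
\begin{align*}
\Gamma&=-(\lambda-1)w_2\,G(I_1)+\frac{\lambda}{\lambda+1}\int_{p-w_1}^px\dd G-\frac1{\lambda+1}\int_p^{p+w_2}x\dd G\\
&=\alpha(\lambda-1)w_2+O(w^2).
\end{align*}
For $\lambda\le2$ the first term is at least $\alpha\eps w/3$. Taking $w=a'\eps$ for a small enough constant $a'\le a$ gives $\Gamma=\Omega(\eps^2)$.
\end{proof}

By parts 1 and 2, firms that bargain efficiently under a strict cap on $\eps$ choose a mechanism that lowers consumer welfare. To first order, consumers lose $1/(1-\alpha)$ for each unit that the firms gain. Part 3 shows that the threshold of Proposition~\ref{prop:threshold} depends on protecting realized utilities. If consumers accept a fair gamble over prices, a mutually beneficial sale exists for every small $\eps$, but it yields a vanishing fraction of what the firms can earn by harming them.

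\section{Conclusion}

We determined how private the Pareto-improving sale of Gradwohl and Tennenholtz can be made. When the buyer serves a share $\alpha\le1/2$ of the market, the guarantee that no consumer ends up worse off can be kept exactly when $\eps>\ln(1/\alpha)$. With single-peaked revenue, the best sale that keeps it is randomized response on a ladder of discounts. For a buyer that already serves most of the market, we located the threshold only within a factor of two, and its exact dependence on the distribution remains open. Our analysis also retains the timing in which the buyer prices first, and we do not know whether a similar threshold holds under simultaneous pricing.

\end{document}
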